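\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,textwidth=142mm,textheight=225mm,centering]{geometry}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fs}{\mathcal F_{\mathrm s}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}

\title[The size of Student's test under symmetry]
{The size of Student's test over all symmetric parents at small levels}
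\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Sigma_n(\alpha)$ be the supremum of the rejection probability of the
two-sided Student test of nominal level $\alpha$ over i.i.d.\ samples of size
$n$ from laws symmetric about zero. No moment or shape condition is imposed.
With $z=\Phi^{-1}(1-\alpha/2)$, we prove that
\[
\frac{\Sigma_n(\alpha)}{\alpha}-1\sim
\frac{z^4}{6n}+\max\left\{\frac z{\sqrt n},\
\frac{3e^{-\pi^2z^2}}{\pi^2z^2}\right\}
\]
whenever $\alpha\to0$ and $n/z^4\to\infty$. The lower and upper limits of
$\Sigma_n(\alpha)$ as $n\to\infty$ exceed $\alpha$ at every level, but the
excess is only $\alpha^{1+2\pi^2+o(1)}$ as $\alpha\to0$. Sparse three-point
parents attain this excess to first order, and every parent that does so is
close to one of them in a specified sense. The same limiting statements hold
for the two-sample Student test with equal sample sizes and an arbitrary
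common parent.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider an i.i.d.\ sample $X_1,\ldots,X_n$ from a law $F$, and put
\begin{equation}
S=\sum_{i=1}^nX_i,\qquad V=\Bigl(\sum_{i=1}^nX_i^2\Bigr)^{1/2},\qquad
Z_n=\frac SV,
\end{equation}
with $Z_n=0$ when $V=0$. Student's statistic satisfies
$T_n^2=(n-1)Z_n^2/(n-Z_n^2)$. The two-sided test of nominal level $\alpha$
therefore rejects when $|Z_n|>x_{n,\alpha}$, where the threshold is computed
under a centered normal parent. A constant nonzero sample counts as a
rejection. Let $\Fs$ be the class of all laws symmetric about zero. The size
of the test over this class is
\begin{equation}
\Sigma_n(\alpha)=\sup_{F\in\Fs}\Pp_F\{|Z_n|>x_{n,\alpha}\}.
\end{equation}
The rejection region is an open cone. By weak approximation, the supremum is
unchanged if $F$ is required to have a smooth, compactly supported density.

How far $\Sigma_n(\alpha)$ can exceed $\alpha$ is the basic question about
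the robustness of the test under symmetry. \citet{efron1969} observed that,
given the magnitudes $|X_i|$, the statistic $Z_n$ is a normalized sum of
random signs. Following the moment comparison of \citet{eaton1970},
\citet{pinelis1994} bounded its tail by a constant multiple of the normal
tail $\bar\Phi=1-\Phi$, and \citet{bentkus2015} found the best constant,
$3.178\ldots$. \citet{pinelis2012} settled a conjecture of Efron by proving
\begin{equation}
\Pp_F\{Z_n\ge x\}\le\bar\Phi(x)\Bigl(1+\frac{14.11}{x}\Bigr),\qquad x>0.
\label{eq:pinelis}
\end{equation}
These bounds do not improve as $n$ grows. The moderate deviation theorems of
\citet{jing2003} do improve, but their errors depend on moments of $F$.
\citet{romano2004} showed by example that some such dependence is
unavoidable: the test need not be uniformly asymptotically of level $\alpha$
over symmetric laws, even on a fixed compact set.

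More is known under shape restrictions. The usual critical values remain
valid for normal scale mixtures at small levels \citep{bakirov2006}. For
symmetric unimodal laws the natural candidate for the worst parent is the
uniform; see \citet{benjamini1983}, \citet{basu1995} and
\citet{hendriks2006}. \citet{lenzi2026} showed that uniform calibration fails
along levels tending to $2\bar\Phi(\sqrt3)$ from below. The mechanism there,
which goes back to Basu, is an atom at zero. It makes the effective dimension
binomial, and a comparison of tails across dimensions then decides the sign
of the error. The parent constructed there retains a fixed fraction of the
sample. We show that the same mechanism, with a vanishing retained fraction,
determines the large-sample size over the whole class $\Fs$ at small levels.

Put
\begin{equation}
\Lambda(x)=\frac{3}{\pi^2x^2}\,e^{-\pi^2x^2},\qquad
G_n(x)=\max\Bigl\{\frac x{\sqrt n},\,\Lambda(x)\Bigr\},
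\end{equation}
and let $z=\Phi^{-1}(1-\alpha/2)$. Our main result is that
\begin{equation}
\frac{\Sigma_n(\alpha)}\alpha-1\sim\frac{z^4}{6n}+G_n(z)
\qquad(\alpha\to0,\ n/z^4\to\infty),
\label{eq:size}
\end{equation}
with no other relation between $n$ and $\alpha$. The term $z^4/(6n)$ comes
from the smallest possible kurtosis. The term $z/\sqrt n$ is the lattice
correction of \citet{esseen1945}. The term $\Lambda(z)$ does not disappear as
$n\to\infty$. It is produced by a parent on $\{-1,0,1\}$ for which the
expected number of nonzero observations is asymptotic to
\begin{equation}
\lambda_*(z)=\frac{z^4}{12\Lambda(z)}=\frac{\pi^2}{36}\,z^6e^{\pi^2z^2}.
\label{eq:lambdastar}
\end{equation}
If $\Sigma(\alpha)$ is the lower or the upper limit of $\Sigma_n(\alpha)$ as
$n\to\infty$, we obtain $\Sigma(\alpha)>\alpha$ for every $\alpha\in(0,1)$,
and
\begin{equation}
\Sigma(\alpha)-\alpha\sim\frac3{2\pi}
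\Bigl(\pi\log\frac1\alpha\Bigr)^{\pi^2-1}\alpha^{1+2\pi^2}
\qquad(\alpha\to0).
\label{eq:limit}
\end{equation}
The exponent is $1+2\pi^2=20.73\ldots$. For comparison, \eqref{eq:pinelis}
bounds the left side by a multiple of $\alpha/\sqrt{\log(1/\alpha)}$.

The constant $\pi^2$ has a simple origin. Suppose that a Poisson number of
observations, with large mean $\lambda$, equal $\pm1$ and that the others
vanish. Then $S$ is an integer, while the boundary $xV$ has standard
deviation close to $x/2$ whatever the value of $\lambda$. The random boundary
damps the lattice correction by the factor $e^{-\pi^2x^2/2}$ without removing
it. \citet{gotze2006} discovered a damped oscillation of this kind for a
fixed parent on $\{-1,0,1\}$, and our lower bound is a version of their
expansion that is uniform in the tail and in the mass at zero. At the best
phase the relative error of the tail is approximately
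\[
\frac{x}{\pi\sqrt\lambda}\,e^{-\pi^2x^2/2}-\frac{x^4}{12\lambda},
\]
and the maximum of this expression over $\lambda$ is $\Lambda(x)$.

The main work is to prove that no symmetric parent does better. This requires
a tail estimate, uniform over $\Fs$, whose relative precision is of order
$e^{-\pi^2x^2}$. We use the change of measure based on $X-X^2/2$, as in
\citet{jing2003}, and the extremal majorant of \citet{graham1981}. The new
step is a bound for the tilted characteristic function. It shows that
concentration near a lattice, other than that of a two-point law, forces
fluctuations of $V^2$, and it measures the resulting damping with the sharp
constant.

Section~\ref{sec:signs} reduces the problem to nearly Gaussian sums, and
Section~\ref{sec:main} proves \eqref{eq:size}. Section~\ref{sec:structure}
describes the nearly least favorable parents in very large samples.
Section~\ref{sec:fixed} proves \eqref{eq:limit} and extends it to the
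balanced two-sample test, where the common parent is completely unrestricted.
The lattice calculations are collected in Appendix~\ref{app:lattice}.
Formulas \eqref{eq:size} and \eqref{eq:limit} are asymptotic in the level,
and we do not claim that they are numerically accurate at $5\%$.

\section{Random signs and a normalization}\label{sec:signs}

In Sections~\ref{sec:signs}--\ref{sec:structure}, limits are taken along an
arbitrary sequence of triples $(x,n,F)$ with $x\to\infty$ and $F\in\Fs$, and
inequalities are meant to hold eventually. The letters $c,C$ denote positive
constants, $\phi$ is the standard normal density, and the $\varepsilon_i$ are
independent fair signs. Put
\begin{equation}
g(y)=e^{-y}\one_{\{y\ge0\}},\qquad
J=e^{x^2/2}\bar\Phi(x)
=\frac1{2\pi}\int_\R\frac{e^{-x^2t^2/2}}{1+it}\,dt
\sim\frac1{\sqrt{2\pi}\,x}.
\label{eq:J}
\end{equation}
Both expressions for $J$ equal the mean of $g$ under the law $N(0,x^2)$.

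We use two known smoothing inequalities. Let $W$ have characteristic function
$\psi$, and let $B\ge1$. Esseen's concentration inequality
\citep[Chapter~1]{petrov1995} states that
\begin{equation}
\sup_y\Pp\{|W-y|\le\ell\}\le C(\ell+B^{-1})\int_{-B}^B|\psi(t)|\,dt,
\qquad\ell\ge0.
\label{eq:esseen}
\end{equation}
\citet{graham1981} constructed a continuous integrable function $g_B\ge g$
whose Fourier transform vanishes outside $[-B,B]$ and for which
\[
e_B:=\int_\R(g_B-g)=\frac{2\pi/B}{1-e^{-2\pi/B}}-1=\frac\pi B+O(B^{-2}).
\]
The transform of $g_B$ differs from $1/(1+it)$ by at most $e_B$. Fourier
inversion therefore gives
\begin{equation}
\E g(W)\le\frac1{2\pi}\int_{-B}^B\frac{\psi(t)}{1+it}\,dt
+\frac{e_B}{2\pi}\int_{-B}^B|\psi(t)|\,dt.
\label{eq:majorant}
\end{equation}

Let
\begin{equation}
k(u)=\frac{u^2}2-\log\cosh u.
\end{equation}
Then $k(u)\asymp u^4\wedge u^2$ on $\R$, and $k(u)=u^4/12+O(u^6)$ near zero.
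The first lemma is a qualitative form of \eqref{eq:pinelis} that keeps the
loss caused by large weights. The tilt is the one used by
\citet{pinelis2012}.

\begin{lemma}[conditional bound]\label{lem:cond}
Uniformly over finite sequences $u_i\ge0$ with $\sum u_i^2=x^2$,
\[
\Pp\Bigl\{\sum_i\varepsilon_iu_i\ge x^2\Bigr\}
\le(1+o(1))\,e^{-K/2}\,\bar\Phi(x),\qquad K=\sum_ik(u_i).
\]
\end{lemma}

\begin{proof}
Tilt the signs by a density proportional to $\exp(\sum\varepsilon_iu_i)$. The
probability equals $e^{-x^2/2-K}$ times the tilted mean of
$g(\sum\varepsilon_iu_i-x^2)$. If $K\ge x$, it suffices to use $g\le1$ and
$e^{-K/2}\le J$. If $K<x$, the terms with $u_i>x^{-1/4}$ contribute
$O(x^{3/2})$ to $\sum u_i^2$. The tilted characteristic function then has
squared modulus
\[
\prod_i\Bigl(1-\frac{\sin^2tu_i}{\cosh^2u_i}\Bigr)
\le e^{-(1-o(1))x^2t^2},\qquad|t|\le x^{1/8}.
\]
By \eqref{eq:majorant} with $B=x^{1/8}$, the tilted mean is at most
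$(1+o(1))J$.
\end{proof}

From now on $u_i=x|X_i|/V$, so that $K$ is random. For every event
$\mathcal E$ determined by the magnitudes, the lemma gives
\begin{equation}
\Pp(\{Z_n\ge x\}\cap\mathcal E)
\le(1+o(1))\,\bar\Phi(x)\,\E\bigl[e^{-K/2};\,\mathcal E,\,V>0\bigr].
\label{eq:cond}
\end{equation}

\begin{lemma}[normalization]\label{lem:norm}
Suppose that
\begin{equation}
\liminf\frac{\Pp_F\{Z_n\ge x\}}{\bar\Phi(x)}\ge1.
\label{eq:competitive}
\end{equation}
Then the parents can be rescaled so that
\begin{equation}
n\E(X^2\wedge1)=x^2,\qquad
\frac{x^4}n\le d:=n\E(X^4\wedge1)\longrightarrow0,
\label{eq:norm}
\end{equation}
and $V^2/x^2\to1$ in probability.
\end{lemma}

\begin{proof}
By \eqref{eq:cond}, $\Pp\{V>0\}\to1$ and $K\to0$ in probability. Hence
$\sum u_i^4\to0$ in probability. The number of nonzero observations is at
least $x^4/\sum u_i^4$, so $n\Pp\{X\ne0\}/x^4\to\infty$. By continuity in the
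scale, we can arrange the first identity in \eqref{eq:norm}. The
Cauchy--Schwarz inequality then gives $d\ge x^4/n$.

Put $U=\sum(X_i^2\wedge1)$. Its mean is $x^2$ and its variance is at most
$d\le x^2$, so $U/x^2\to1$ in probability. If $m=\max|X_i|>1$, then
$V^2\le m^2U$ and $\max u_i^2\ge x^2/U$. Therefore $\Pp\{m>1\}\to0$. It
follows that $V^2/x^2\to1$ and $\sum X_i^4\to0$ in probability. Thus
$(\E e^{-X^4})^n\to1$, which implies $n\E(1-e^{-X^4})\to0$ and hence $d\to0$.
\end{proof}

\section{The largest tail over symmetric parents}\label{sec:main}

Write $\kappa=x^4/(12n)$, $\Lambda=\Lambda(x)$ and $G=G_n(x)$.

\begin{theorem}[tail envelope]\label{thm:main}
If $x\to\infty$ and $n/x^4\to\infty$, then
\begin{equation}
\sup_{F\in\Fs}\frac{\Pp_F\{Z_n>x\}}{\bar\Phi(x)}
=1-\kappa+G+o(\kappa+G).
\label{eq:main}
\end{equation}
The same formula holds for the event $\{Z_n\ge x\}$.
\end{theorem}

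\begin{corollary}[a bound in every dimension]\label{cor:uniform}
For each $\delta>0$ there is an $x_\delta$ such that
\begin{equation}
\Pp_F\{Z_n\ge x\}\le\bar\Phi(x)\{1+(1+\delta)G_n(x)\}
\end{equation}
for all $x\ge x_\delta$, all $n\ge1$ and all $F\in\Fs$.
\end{corollary}

\begin{proof}
A sequence of violations with $x\to\infty$ satisfies \eqref{eq:competitive}.
Lemma~\ref{lem:norm} gives $n/x^4\to\infty$, and the violations then
contradict Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[size of Student's test]\label{cor:size}
If $\alpha\to0$ and $n/z^4\to\infty$, then \eqref{eq:size} holds.
\end{corollary}

\begin{proof}
Under a normal parent, $Z_n$ has density $c_n(1-y^2/n)_+^{(n-3)/2}$, where
$c_n=(2\pi)^{-1/2}\{1+O(n^{-1})\}$. On $[x,2x]$ this equals
$\phi(y)\{1-(1+o(1))y^4/(4n)\}$. For all $y\ge1$ it differs from $\phi(y)$ by
$O(n^{-1}y^4e^{-y^2/4})$, as one sees by treating $y\le n^{1/4}$ and
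$y>n^{1/4}$ separately. The tail at $x$ is therefore
$\bar\Phi(x)\{1-3\kappa+o(\kappa)\}$.

Applying this at $z\pm1$ shows that $x=x_{n,\alpha}$ lies between these two
points. Applying it at $x$ gives
$\log\bar\Phi(x)-\log\bar\Phi(z)=O(z^4/n)$, and hence $x^2-z^2\to0$. In
particular $G_n(x)\sim G_n(z)$. By symmetry and \eqref{eq:main},
\[
\frac{\Sigma_n(\alpha)}\alpha
=\frac{1-\kappa+G+o(\kappa+G)}{1-3\kappa+o(\kappa)}
=1+2\kappa+G+o(\kappa+G).\qedhere
\]
\end{proof}

A sequence violating the upper bound in \eqref{eq:main} would satisfy
\eqref{eq:competitive}. In
Sections~\ref{sec:tilt}--\ref{sec:upper} we therefore assume the
normalization \eqref{eq:norm}.

\subsection{The tilted sum}\label{sec:tilt}

Put
\begin{equation}
\xi_i=X_i-\frac{X_i^2}2,\quad W=\sum_i\xi_i-\frac{x^2}2,\quad
\Delta=n\E\{1-e^{-k(X)}\},\quad\rho^2=\frac{12\Delta}{x^2}.
\end{equation}
Then $\Delta\asymp d\to0$, and symmetry gives $\E e^{\xi_i}=1-\Delta/n$. Let
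$\tP$ be the law under which the observations are i.i.d.\ with density
$e^\xi/(1-\Delta/n)$ relative to $F$. Thus
\begin{equation}
\frac{d\Pp}{d\tP}=(1-\Delta/n)^ne^{-x^2/2-W}\le e^{-\Delta-x^2/2-W}.
\label{eq:change}
\end{equation}
Write $\psi(t)=\tE e^{itW}$.

\begin{lemma}[low frequencies]\label{lem:low}
One has $n\tE X^2=x^2+O(\Delta)$ and $n\tE X^4=O(\Delta)$. For every fixed
$A$, uniformly on $|t|\le A$,
\begin{equation}
\psi(t)=e^{-x^2t^2/2}\{1+O(\Delta|t|)\}.
\label{eq:low}
\end{equation}
\end{lemma}

\begin{proof}
The moment estimates follow from $y^2e^{-k(y)}=y^2\wedge1+O(y^4\wedge1)$ and
$y^4e^{-k(y)}=O(y^4\wedge1)$. Let $w=1+it$. The function
\[
e^{-wy^2/2}\cosh(wy)-1-\tfrac12(w^2-w)(y^2\wedge1)
\]
and its derivative in $t$ are $O(y^4\wedge1)$ for $|t|\le A$. Taking
expectations and logarithms gives
\[
n\log\E e^{w\xi}=\tfrac12(it-t^2)x^2+r(t),\qquad
r'(t)=O(d+x^4/n)=O(\Delta).
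\]
Hence $\log\psi(t)=-x^2t^2/2+r(t)-r(0)$.
\end{proof}

At higher frequencies we truncate. For a bounded symmetric variable $Y$ that
is not almost surely zero, with characteristic function $f$, define
\begin{equation}
s^2=n\E Y^2,\qquad h^2=\frac{\E Y^4}{\E Y^2}\ge\frac{s^2}n,\qquad
D(t)=\frac n2\{1-f(t)^2\}.
\label{eq:shD}
\end{equation}

\begin{lemma}[damping by the denominator]\label{lem:damp}
Suppose that $L\to\infty$ and $\tau=L\rho\to0$, and let $Y$ have the law of
$X$ given $|X|\le\tau$. Then
\begin{equation}
s^2=x^2\{1+O(L^{-2})\},\qquad h\le(1+o(1))\rho.
\label{eq:sh}
\end{equation}
For $|t|\tau^2\le1$, and with $\beta=1-C(\tau+L^{-4}+t^2\tau^4)$,
\begin{equation}
|\psi(t)|\le\exp\left[-\beta\left\{D(t)
+\frac{s^2t^2}8\Bigl(h^2-\frac{s^2}n\Bigr)\right\}\right].
\label{eq:damp}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:norm},
\[
\Pp\{|X|>\tau\}\le\frac d{n\tau^4}=O(L^{-4}),\qquad
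n\E[X^2\wedge1;|X|>\tau]\le\frac d{\tau^2}=O(x^2L^{-2}).
\]
Also $s^2h^2=n\E Y^4\le(12+o(1))\Delta$. This proves \eqref{eq:sh}.

Let primes denote independent copies. Then
\[
|\psi(t)|\le\exp\Bigl[-\frac n2\,\tE\{1-\cos t(\xi-\xi')\}\Bigr].
\]
Restrict the expectation to $|X|,|X'|\le\tau$, where each tilting density is
at least $e^{-2\tau}$, and average over the signs. The expectation is at
least
\[
\{1-C(\tau+L^{-4})\}\,\E(1-\cos tY\cos tY'\cos\theta),\qquad
\theta=\frac t2(Y^2-Y'^2).
\]
Here $|\theta|\le|t|\tau^2/2$. For $|a|\le1$,
\[
1-a\cos\theta=(1-\cos\theta)+(1-a)\cos\theta
\ge\Bigl(1-\frac{\theta^2}2\Bigr)\Bigl(\frac{\theta^2}2+1-a\Bigr).
\]
Take $a=\cos tY\cos tY'$. Since $\E a=f(t)^2$,
$\E\theta^2=t^2\Var(Y^2)/2$ and $n\Var(Y^2)=s^2(h^2-s^2/n)$, we obtain
\eqref{eq:damp}.
\end{proof}

The choice $L=\sqrt x$ is always admissible. Combining \eqref{eq:sh} with
$h^2\ge s^2/n$ gives
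\begin{equation}
\Delta\ge(1-o(1))\kappa.
\label{eq:Deltakappa}
\end{equation}

\subsection{Resonant frequencies}\label{sec:resonance}

Large values of $|\psi|$ can occur only where $D$ is small. The next lemma
shows that, below the frequency $\pi\sqrt n/s$ associated with a two-point
law, $D$ cannot return to zero before $2\pi/h$. It also bounds the width of
any return. At $t=2\pi/h$, the quantity $s^2h^2t^2/8$ in \eqref{eq:damp}
equals $\pi^2s^2/2$ for every parent.

\begin{lemma}[location and width]\label{lem:res}
In the notation of \eqref{eq:shD}, the following statements hold with an
absolute constant $c$.
\begin{enumerate}
\item[(i)] If $0<\delta<1$ and
$0\le t\le\min\{2\pi/h,(1-\delta)\pi\sqrt n/s\}$, then
\[
D(t)\ge c\,\delta^2s^2\min\{t,\,2\pi/h-t\}^2.
\]
In particular, $D(t)\ge cs^2t^2$ for $0\le t\le1/h$.
\item[(ii)] If $I$ is a closed interval of length $\ell\le1/(12h)$ and
$\beta>0$, then
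\[
\int_Ie^{-\beta D(t)}\,dt\le
\Bigl\{\frac{2\pi}{\beta s^2(1-6h\ell)}\Bigr\}^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Comparison of the double zeros shows that, for all real $y$,
\begin{equation}
1-\cos y\ge cy^2\Bigl(1-\frac{y^2}{4\pi^2}\Bigr)_+^2,\qquad
1+\cos y\ge c\Bigl(1-\frac{y^2}{\pi^2}\Bigr)_+^2.
\label{eq:cos}
\end{equation}
Apply Jensen's inequality to $v\mapsto(1-v)_+^2$, in the first case under the
law of $Y$ weighted by $Y^2/\E Y^2$. This gives
\[
n\{1-f(t)\}\ge cs^2t^2\Bigl(1-\frac{h^2t^2}{4\pi^2}\Bigr)_+^2,\qquad
1+f(t)\ge c\Bigl(1-\frac{s^2t^2}{\pi^2n}\Bigr)_+^2.
\]
Multiplication proves (i). Its last assertion follows on taking
$\delta=1/2$, because $1/h\le\sqrt n/s$.

For (ii), put $R=Y-Y'$, so that $D(t)=n\E\sin^2(tR/2)$. By Minkowski's
inequality, $\sqrt D$ is Lipschitz with constant at most $s$. Since
$n\E R^2=2s^2$ and $n\E R^4\le8s^2h^2$, the Cauchy--Schwarz inequality gives
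\[
s^2-D''(t)=\frac n2\,\E\{R^2(1-\cos tR)\}\le3sh\sqrt{D(t)}.
\]
If $D\ge s^2\ell^2$ throughout $I$, the integral is at most
$\ell e^{-\beta s^2\ell^2}\le(\beta s^2)^{-1/2}$. Otherwise
$\sqrt D\le2s\ell$ on $I$, and so $D''\ge s^2(1-6h\ell)$ there. If $t_0$
minimizes $D$ on $I$, then $D(t)\ge s^2(1-6h\ell)(t-t_0)^2/2$ on $I$.
Integration completes the proof.
\end{proof}

\begin{lemma}[high frequencies]\label{lem:high}
Fix $0<\delta\le1/2$. There are a constant $A\ge5$ and cutoffs $B\to\infty$
such that
\begin{equation}
\int_A^B|\psi(t)|^{1/3}\,dt\le Ce^{-cx^2},
\label{eq:crude}
\end{equation}
and such that the quantity
\[
\mathcal R=\frac\pi B+\frac1{\pi J}\int_A^B\frac{|\psi(t)|}t\,dt
\]
satisfies
\begin{equation}
\mathcal R\le\max\Bigl\{\frac x{(1-\delta)\sqrt n},\,
2\sqrt{\Delta\Lambda}\Bigr\}+o(\Delta+G).
\label{eq:Rbound}
\end{equation}
\end{lemma}

\begin{proof}
Choose $A$ so large that the bounds of the form $C\exp(-c\delta^2A^2x^2)$
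below are at most $e^{-11x^2}$. Since $\pi^2<11$, such terms contribute
$o(\Lambda)$ to $\mathcal R$. Apply Lemma~\ref{lem:damp} with $L=\sqrt x$,
and put $B_0=\sqrt x/\Delta$. Then $B_0\tau^2=12/\sqrt x$, so \eqref{eq:damp}
holds on $[0,B_0]$ with $\beta=1/2$.

\emph{Case 1: $h^2\le2s^2/n$.} Take
$B=\min\{B_0,(1-\delta)\pi\sqrt n/s\}$. Then $B\le\sqrt2\,\pi/h$, and
Lemma~\ref{lem:res}(i) gives $|\psi(t)|\le\exp(-c\delta^2x^2t^2)$ on $[0,B]$.
This proves \eqref{eq:crude} and shows that $\mathcal R=\pi/B+o(\Lambda)$.
Since $s\sim x$ and $1/B_0=o(\Delta)$, \eqref{eq:Rbound} follows.

\emph{Case 2: $h^2>2s^2/n$.} Take $B=B_0$, so that $\pi/B=o(\Delta)$. On
$[0,B]$,
\[
|\psi(t)|^{1/3}\le\exp\{-D(t)/6-s^2h^2t^2/96\}.
\]
On $[A,1/h]$ use $D(t)\ge cs^2t^2$. Cover $[1/h,\infty)$ by consecutive
intervals of length $1/(12h)$, indexed by $j\ge0$. By
Lemma~\ref{lem:res}(ii), the $j$th interval contributes at most
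$C\exp\{-cx^2(1+j/12)^2\}$. Summation proves \eqref{eq:crude}.

Put
\[
B_1=\min\{x^{-8}\Delta^{-1},\,x^{-3}\sqrt n\}\le B.
\]
By \eqref{eq:crude}, the frequencies above $B_1$ contribute at most
$Cxe^{-cx^2}/B_1=o(\Delta+G)$ to $\mathcal R$. This finishes the proof if
$B_1\le A$.

If $B_1>A$, then $\Delta<x^{-8}$ and $\rho=O(x^{-5})$. Apply
Lemma~\ref{lem:damp} again, now with $L=x^2$, and let $Y,f,s,h,D$ refer to
this second truncation. We have $\tau=O(x^{-3})$, $B_1\tau^2=O(x^{-6})$,
$s^2=x^2+O(x^{-2})$ and $s^4B_1^2/n=O(x^{-2})$. Consequently, with
$\beta=1-Cx^{-3}$,
\begin{equation}
|\psi(t)|\le(1+o(1))\exp\{-\beta D(t)-\beta s^2h^2t^2/8\},
\qquad0\le t\le B_1.
\label{eq:fine}
\end{equation}
Let $t_*=2\pi/h-A$. Lemma~\ref{lem:res}(i) bounds the integral of $|\psi|$
over $[A,\min(t_*,B_1)]$ by $C\exp(-c\delta^2A^2x^2)$. Cover the remaining
frequencies by the intervals
\[
I_j=\Bigl[t_*+\frac j{xh},\,t_*+\frac{j+1}{xh}\Bigr],\qquad j\ge0.
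\]
On $I_j$ one has $ht\ge2\pi-O(x^{-5})+j/x$. Hence, uniformly in $j$,
\[
\beta s^2h^2t^2/8\ge\pi^2x^2/2+jx-o(1).
\]
By Lemma~\ref{lem:res}(ii), the contribution of $I_j\cap[0,B_1]$ to
$\mathcal R$ is at most
\begin{equation}
\frac{1+o(1)}{\pi J}\,\frac h{2\pi}\,e^{-\pi^2x^2/2-jx}
\int_{I_j\cap[0,B_1]}e^{-\beta D}
\le(1+o(1))\frac h\pi\,e^{-\pi^2x^2/2-jx}.
\label{eq:Ij}
\end{equation}
Sum over $j$, and use $h\le(1+o(1))\rho$ together with the identity
\begin{equation}
\frac\rho\pi\,e^{-\pi^2x^2/2}=2\sqrt{\Delta\Lambda}.
\label{eq:identity}
\end{equation}
Since $2\sqrt{\Delta\Lambda}\le\Delta+G$, this proves \eqref{eq:Rbound}.
\end{proof}

\subsection{Proof of the upper bound}\label{sec:upper}

Take $\delta,A,B$ as in Lemma~\ref{lem:high}, and put $\eta=1/(xB)$. We first
replace the cone by an event involving $W$ alone. The claim is that
\begin{equation}
\Pp\{Z_n\ge x\}\le\Pp\{W\ge-\eta\}+o(\Delta)\bar\Phi(x).
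\label{eq:linear}
\end{equation}

Let $\mathcal E=\{|V^2-x^2|>x\}$. Let $N$ count the observations with
$|X_i|>1$, and let $U$ and $m$ be as in the proof of Lemma~\ref{lem:norm}.
Then
\[
\Pp\{N\ge1\}\le d,\qquad\Pp\{N\ge2\}\le d^2,\qquad
\Pp\{|U-x^2|>x/2\}\le4d/x^2.
\]
Outside the last two events, $\mathcal E$ requires $N=1$ and $m^2>x/2$. In
that case $\max u_i^2\ge x^2m^2/(2x^2+m^2)\ge cx$, so $K\ge cx$. By
\eqref{eq:cond},
\[
\Pp(\{Z_n\ge x\}\cap\mathcal E)
\le C(d^2+dx^{-2}+de^{-cx})\bar\Phi(x)=o(\Delta)\bar\Phi(x).
\]

Outside $\mathcal E$, the inequality $Z_n\ge x$ implies
\[
W\ge-\frac{(V-x)^2}2\ge-H,\qquad H=\frac{(V^2-x^2)^2}{2x^2}\le\frac12.
\]
By \eqref{eq:change}, it remains to show that
$\tP\{|W|\le H,\,H>\eta\}=o(\Delta J)$. Divide the sample into two blocks,
each of size at least $n/3$, and put
\[
H_j=\frac2{x^2}\Bigl\{\sum_{i\text{ in block }j}
\Bigl(X_i^2-\frac{x^2}n\Bigr)\Bigr\}^2,\qquad j=1,2.
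\]
Then $H\le\max(H_1,H_2)$, and Lemma~\ref{lem:low} gives
$\tE H_j=O(\Delta/x^2)$. The sum of the $\xi_i$ over either block has a
characteristic function of modulus at most $|\psi|^{1/3}$. By \eqref{eq:low}
and \eqref{eq:crude}, $\int_{-B}^B|\psi|^{1/3}=O(1/x)$. Condition on block
$j$ and apply \eqref{eq:esseen} to the other block. Since $B^{-1}<xH_j$ when
$H_j>\eta$,
\[
\tP\{|W|\le H_j,\,H_j>\eta\}
\le\frac Cx\,\tE[H_j+B^{-1};\,H_j>\eta]\le C\,\tE H_j=O(\Delta J/x).
\]
Summing over $j=1,2$ proves \eqref{eq:linear}.

Next, \eqref{eq:change} gives
\[
\frac{\Pp\{W\ge-\eta\}}{\bar\Phi(x)}
\le e^{-\Delta+\eta}\,\frac{\tE g(W+\eta)}J.
\]
Apply \eqref{eq:majorant} to $W+\eta$. By \eqref{eq:J}, \eqref{eq:low} and
$A\ge5$,
\[
\frac1{2\pi}\int_{-A}^A\frac{e^{it\eta}\psi(t)}{1+it}\,dt
=J\Bigl\{1+O\Bigl(\frac{\Delta+\eta}x\Bigr)+o(\Lambda)\Bigr\}.
\]
The rest of the first integral in \eqref{eq:majorant} contributes at most
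$\pi^{-1}\int_A^B|\psi(t)|t^{-1}dt$. The last term in \eqref{eq:majorant}
equals $(1+o(1))\pi J/B$. Since $\eta=o(\mathcal R)$ and $\mathcal R\to0$, we
conclude that
\begin{equation}
\frac{\Pp\{Z_n\ge x\}}{\bar\Phi(x)}
\le1-\Delta+(1+o(1))\mathcal R+o(\Delta+\Lambda).
\label{eq:premaster}
\end{equation}
Insert \eqref{eq:Rbound}. As $\delta$ is arbitrary and $\Delta$ does not
depend on it,
\begin{equation}
\frac{\Pp\{Z_n\ge x\}}{\bar\Phi(x)}
\le1-\Delta+\max\Bigl\{\frac x{\sqrt n},\,2\sqrt{\Delta\Lambda}\Bigr\}
+o(\Delta+G).
\label{eq:master}
\end{equation}

If the maximum equals $x/\sqrt n$, the upper bound in \eqref{eq:main} follows
from \eqref{eq:Deltakappa}. Otherwise $n>x^2/\Lambda$, so that
$\kappa=o(x/\sqrt n)=o(G)$. The bound then follows from
\[
-(1-o(1))\Delta+2\sqrt{\Delta\Lambda}\le(1+o(1))\Lambda.
\]

\subsection{Parents attaining the bound}\label{sec:lower}

Suppose first that $\Lambda\ge x/\sqrt n$, so that $\kappa=o(\Lambda)$. Let
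$F_p$ give mass $p/2$ to each of $\pm1$ and mass $1-p$ to zero. Choose
$\lambda\sim\lambda_*(x)$ so that $x\sqrt\lambda$ has fractional part $3/4$,
and put $p=\lambda/n$. Then $p=O(x^2\Lambda)$, so $px^2\to0$. Moreover
$\log\lambda=O(x^2)$ and
\[
\frac{x^4}{12\lambda}\sim\Lambda,\qquad
\frac x{\pi\sqrt\lambda}\,e^{-\pi^2x^2(1-p)/2}\sim2\Lambda.
\]
Lemma~\ref{lem:three} therefore gives
\begin{equation}
\Pp_{F_p}\{Z_n>x\}\ge\bar\Phi(x)\{1+(1-o(1))\Lambda\}.
\label{eq:lowerP}
\end{equation}

Now suppose that $\Lambda<x/\sqrt n$. We adjust the lattice phase of a fair
sign without changing the parity of $S$. Fix $0<\delta<1/2$, and choose
$v_0\in[\sqrt n,\sqrt n+2/x)$ so that $(xv_0-n)/2$ has fractional part
$1-\delta$. Let $X$ be symmetric, with $|X|=3$ with probability
\[
p=\frac{v_0^2-n}{8n}=O\Bigl(\frac1{x\sqrt n}\Bigr)
\]
and $|X|=1$ otherwise. If $N\sim\Bin(n,p)$ counts the observations of modulus
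three, then $V^2=n+8N$ and
\[
\E(xV-xv_0)^2\le16x^2p\to0,\qquad
\E\frac{\sum X_i^4}{V^4}\le\frac{1+80p}n.
\]
In particular, the fractional part of $(xV-n)/2$ tends to $1-\delta$ in
probability. The event $N>n/2$ has probability at most $2p=o(x/\sqrt n)$. On
its complement, apply Lemma~\ref{lem:lattice} given the magnitudes. Bounded
convergence gives
\[
\frac{\Pp\{Z_n>x\}}{\bar\Phi(x)}
\ge1-(1+o(1))\kappa+(1-2\delta-o(1))\frac x{\sqrt n}.
\]
Since $\delta$ is arbitrary, Theorem~\ref{thm:main} is proved. \qed

\begin{remark}[the role of identical distributions]
For $m\sim x^6/36$ observations, the right side of \eqref{eq:main} is
$1+(3+o(1))x^{-2}$. Adding observations that are identically zero preserves
this tail in every larger dimension. Thus Corollary~\ref{cor:uniform} is
false for independent symmetric variables with different laws. It cannot
follow from any bound that is uniform in the magnitudes.
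\end{remark}

\section{Nearly least favorable parents}\label{sec:structure}

When $\Lambda$ is the dominant term, the sparse three-point form is forced.
About $\lambda_*(x)$ observations must have almost the same modulus, and the
others must carry a negligible part of the sum of squares.

\begin{theorem}[stability]\label{thm:structure}
Suppose that $x\to\infty$, $x/\sqrt n=o(\Lambda)$, and the parents $F\in\Fs$
satisfy
\[
\Pp_F\{Z_n\ge x\}\ge\bar\Phi(x)\{1+(1-o(1))\Lambda\}.
\]
Then there are scales $a>0$ such that, for every fixed $0<\gamma<1$,
\begin{equation}
n\,\Pp_F\bigl\{\bigl||X|/a-1\bigr|\le\gamma\bigr\}\sim\lambda_*(x),
\qquad
\frac{V^2}{a^2\lambda_*(x)}\longrightarrow1\quad\text{in probability}.
\label{eq:structure}
\end{equation}
\end{theorem}

\begin{proof}
Normalize as in Lemma~\ref{lem:norm}; we show that $a=\rho$ works. From
\eqref{eq:master},
$(\sqrt\Delta-\sqrt\Lambda)^2=o(\Delta+\Lambda)$. Hence $\Delta\sim\Lambda$
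and $x^2/\rho^2\sim\lambda_*(x)$. The second assertion now follows from
Lemma~\ref{lem:norm}.

Take $\delta=1/2$ in Lemma~\ref{lem:high}. By \eqref{eq:premaster},
$\mathcal R\ge(2-o(1))\Lambda$. In the proof of that lemma, every
contribution to $\mathcal R$ other than that of $I_0$ is now $o(\Lambda)$.
We are therefore in the last part of Case~2, and
\eqref{eq:Ij}--\eqref{eq:identity} give $h\sim\rho$. There is also a point
$t_0\in I_0\cap[0,B_1]$ with $D(t_0)\le1/h$. Otherwise the integral in
\eqref{eq:Ij} would be at most $e^{-\beta/h}/(xh)=o(1/x)$, and $I_0$ would
contribute $o(\Lambda)$ as well.

Let $\E^*$ refer to the law of $Y$ weighted by $Y^2/\E Y^2$, and put
$v=t_0^2Y^2/(4\pi^2)$. Since $ht_0\to2\pi$, we have $\E^*v\to1$. Since
$t_0\le x^{-3}\sqrt n$, we have $f(t_0)\ge0$, and \eqref{eq:cos} gives
\[
cs^2t_0^2\,\E^*(1-v)_+^2\le D(t_0)\le1/h.
\]
Thus $\E^*(1-v)_+\to0$, and hence $\E^*|1-v|\to0$. So $|Y|/\rho\to1$ in
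probability under the weighted law. By bounded convergence,
\[
n\,\Pp\bigl\{\bigl||Y|/\rho-1\bigr|\le\gamma\bigr\}
=s^2\,\E^*\bigl[Y^{-2};\,\bigl||Y|/\rho-1\bigr|\le\gamma\bigr]
\sim\frac{x^2}{\rho^2}.
\]
Finally, $Y$ is obtained by conditioning $X$ on $|X|\le x^2\rho$, an event
whose probability tends to one. This proves the first assertion.
\end{proof}

\section{Fixed confidence and two samples}\label{sec:fixed}

Let $X_1,\ldots,X_n,X_1',\ldots,X_n'$ be i.i.d.\ from an arbitrary law on
$\R$, and let $Q$ be their sum of squares about the grand mean. Put
\[
Z_n^{(2)}=Q^{-1/2}\sum_{i=1}^n(X_i-X_i'),
\]
with value zero when $Q=0$. The square of the pooled two-sample Student
statistic is $(2n-2)y^2/(2n-y^2)$ at $y=Z_n^{(2)}$. The two-sided test of
nominal level $\alpha$ thus rejects when $|Z_n^{(2)}|$ exceeds a threshold
tending to $z$. Let $\Sigma_n^{(2)}(\alpha)$ be the supremum of its rejection
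probability over all common parents. In the related setting of balanced
randomized experiments, \citet{chen2026} bound the asymptotic error
probability by a constant multiple of $\alpha$ when the treatment effect is
constant.

\begin{theorem}[asymptotic size]\label{thm:fixed}
Let $\Sigma(\alpha)$ be the lower or the upper limit, as $n\to\infty$, of
either $\Sigma_n(\alpha)$ or $\Sigma_n^{(2)}(\alpha)$. Then
$\Sigma(\alpha)>\alpha$ for every $\alpha\in(0,1)$. As $\alpha\to0$, one has
$\Sigma(\alpha)-\alpha\sim\alpha\Lambda(z)$, which is equivalent to
\eqref{eq:limit}.
\end{theorem}

\begin{proof}
Fix $\alpha$, and let $x_n$ be any sequence tending to $z$. Apply
Lemma~\ref{lem:three} with $\lambda=(j+3/4)^2/x_n^2$, where $j$ is a large
fixed integer. The oscillating term is at least $c/j$, while the negative
terms are $O(j^{-2}\sqrt{\log j})$, with constants depending only on $z$.
Hence
\begin{equation}
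\liminf_n\sup_{p\le1/2}\Pp_{F_p}\{|Z_n|>x_n\}>\alpha.
\label{eq:strict}
\end{equation}
Next fix $\delta>0$. For large $n$ we have $G_n(x_n)=\Lambda(x_n)$. If
$\alpha$ is small enough in terms of $\delta$, then \eqref{eq:lowerP} and
Corollary~\ref{cor:uniform} give
\begin{equation}
\begin{split}
\alpha\{1+(1-\delta)\Lambda(z)\}
&\le\liminf_n\sup_{p\le1/2}\Pp_{F_p}\{|Z_n|>x_n\}\\
&\le\limsup_n\sup_{F\in\Fs}\Pp_F\{|Z_n|>x_n\}
\le\alpha\{1+(1+\delta)\Lambda(z)\}.
\end{split}
\label{eq:sandwich}
\end{equation}
Taking $x_n=x_{n,\alpha}$ proves the one-sample statements. The form
\eqref{eq:limit} follows from
$e^{-z^2/2}\sim\alpha\{\pi\log(1/\alpha)\}^{1/2}$ and
$z^2\sim2\log(1/\alpha)$.

For two samples, let $Z_n$ be computed from the differences $X_i-X_i'$, which
are i.i.d.\ and symmetric. Both statistics vanish if $Q=0$. If $Q>0$, center
the pooled observations and divide by $\sqrt Q$, and call the results
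$w_i,w_i'$. Then
\[
Z_n^{(2)}=Z_n\sqrt{1-2R},\qquad R=\sum_{i=1}^nw_iw_i'.
\]
Given the unordered pooled sample, these $2n$ numbers are in uniformly random
order. Their sum is zero and their sum of squares is one. The sum of their
products over ordered quadruples of distinct indices is therefore
$3-6\sum_i(w_i^4+w_i'^4)\le3$. It follows that the conditional mean of $R^2$
is at most
\[
\frac n{2n(2n-1)}+\frac{3n(n-1)}{2n(2n-1)(2n-2)(2n-3)}=O(n^{-1}).
\]
Thus $|R|\le n^{-1/4}$ outside an event of probability $O(n^{-1/2})$,
uniformly in the parent. Up to this error, the rejection probability lies
between $\Pp\{|Z_n|>x_n^+\}$ and $\Pp\{|Z_n|>x_n^-\}$ for two deterministic
sequences $x_n^\pm\to z$. A Bernoulli parent with mean $\theta$ gives
differences with law $F_p$, where $p=2\theta(1-\theta)$ takes every value in
$[0,1/2]$. Now apply \eqref{eq:strict} and \eqref{eq:sandwich}.
\end{proof}

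The parents used so far depend on $n$. A lacunary mixture, in the manner of
the universal laws of \citet{doeblin1940}, combines them into one.

\begin{corollary}[one parent for all levels]
There is a symmetric $C^\infty$ density $f$ such that
\[
\limsup_{n\to\infty}\Pp_f\{|Z_n|>x_{n,\alpha}\}>\alpha
\qquad\text{for every }\alpha\in(0,1).
\]
\end{corollary}

\begin{proof}
Let $M$ be Poisson with mean $\lambda$, and put
$\Pi(\lambda,z)=\Pp\{|\sum_{i\le M}\varepsilon_i|>z\sqrt M\}$. Let
$n\to\infty$ in Lemma~\ref{lem:three} and argue as for \eqref{eq:strict}. For
every $z>0$ this gives a $\lambda$ with $\Pi(\lambda,z)>2\bar\Phi(z)$. By
continuity, $\lambda$ may be taken rational.

Let the sequence $(\lambda_j)$ contain every positive rational infinitely
often. Choose integers $n_j\uparrow\infty$ such that $p_j=\lambda_j/n_j$
satisfies $\sum_jp_j<1$ and $n_j\sum_{l>j}p_l\to0$. Then choose
$0<a_j\uparrow\infty$ with $n_j(a_{j-1}+1)/a_j\to0$. Give mass $p_j/2$ to each
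of $\pm a_j$ and the remaining mass to zero, and convolve with a smooth
symmetric density on $[-1,1]$. Along the indices with $\lambda_j=\lambda$,
the pair $(S,V)/a_j$ at sample size $n_j$ converges in law to
$(\sum_{i\le M}\varepsilon_i,\sqrt M)$. By the portmanteau theorem, the lower
limit of the rejection probability along these indices is at least
$\Pi(\lambda,z)$.
\end{proof}

\begin{remark}[symmetric unimodal parents]
A Poisson number of retained observations also extends the reversal of
\citet{lenzi2026} to fixed levels, with parents depending on $n$. Let
$q_m(r)=\Pp\{Z_m^2>r\}$ for a centered uniform parent, with $q_0=0$, and let
$\alpha_0=2\bar\Phi(\sqrt3)$. That paper shows that
$q_m(3)=\alpha_0+bm^{-2}+O(m^{-3})$ with $b>0$. Hence $\E q_M(3)>\alpha_0$
when $M$ is Poisson with a large fixed mean $\lambda$. By continuity,
$\E q_M(r)>2\bar\Phi(\sqrt r)$ for all $r$ near $3$. Mix a uniform law of
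weight $\lambda/n$ with a sufficiently narrow centered uniform law. This
parent shows that uniform calibration fails at every fixed level in a
neighborhood of $\alpha_0$, by a margin that does not vanish as $n\to\infty$.
\end{remark}

\appendix

\section{Lattice calculations}\label{app:lattice}

Fix $x_0>0$. Constants in this appendix depend only on $x_0$. Let
$\omega(u)=u-\lfloor u\rfloor-1/2$. The first lemma is a standard
continuity-corrected tail expansion, proved here with the uniformity that we
need.

\begin{lemma}[odd weights]\label{lem:lattice}
Let $a_1,\ldots,a_m\in\{1,3\}$, with at least half of them equal to one. Put
$v^2=\sum a_i^2$ and $b=\sum a_i^4$. If $x\ge x_0$ and $x^4/m$ is
sufficiently small, then
\begin{equation}
\begin{split}
\Pp\Bigl\{\sum_ia_i\varepsilon_i>xv\Bigr\}
={}&\bar\Phi(x)\Bigl\{1-\frac{bx^4}{12v^4}
+O\Bigl(\frac{x^3}m+\frac{x^8}{m^2}\Bigr)\Bigr\}\\
&+\frac{2\phi(x)}v\,\omega\Bigl(\frac{xv-m}2\Bigr).
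\end{split}
\label{eq:lattice}
\end{equation}
\end{lemma}

\begin{proof}
The sum has the parity of $m$. Let $j$ be the least integer of that parity
exceeding $xv$, and put
\[
y=\frac{j-1}v=x-\frac2v\,\omega\Bigl(\frac{xv-m}2\Bigr).
\]
Fourier inversion at $j,j+2,\ldots$ and summation of a geometric series show
that the probability equals
\[
\frac1{2\pi}\int_{-\pi v/2}^{\pi v/2}
\frac{e^{-y\zeta}\prod_i\cosh(a_i\zeta/v)}{v\sinh(\zeta/v)}\,du,
\qquad\zeta=y+iu.
\]
We have $|\cosh(\theta+it)|^2=\cosh^2\theta-\sin^2t$ and
$|v\sinh(\zeta/v)|\ge y$. Since at least half of the weights equal one, the
integrand has modulus at most $y^{-1}e^{-y^2/2-cu^2}$. The range
$|u|>m^{1/4}$ therefore contributes $O(m^{-1})\bar\Phi(y)$. For
$|u|\le m^{1/4}$ the integrand is
\[
\frac{e^{-(y^2+u^2)/2}}\zeta\Bigl\{1-\frac{b\zeta^4}{12v^4}
+O\Bigl(\frac{|\zeta|^2}m+\frac{|\zeta|^8}{m^2}\Bigr)\Bigr\}.
\]
The factor in front has integral $2\pi\bar\Phi(y)$ over $\R$, and
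$\zeta^4=y^4+O(y^3|u|+u^4)$. The probability is thus
\[
\bar\Phi(y)\Bigl\{1-\frac{by^4}{12v^4}
+O\Bigl(\frac{y^3}m+\frac{y^8}{m^2}\Bigr)\Bigr\}.
\]
Since $|y-x|\le m^{-1/2}$, we have
$\bar\Phi(y)=\bar\Phi(x)+(x-y)\phi(x)+O(x\phi(x)/m)$. Substitution gives
\eqref{eq:lattice}.
\end{proof}

Averaging over a binomial dimension produces the oscillating series found by
\citet{gotze2006}.

\begin{lemma}[three-point parents]\label{lem:three}
Let $x\ge x_0$, $p=\lambda/n\le1/2$ and $q=e^{-\pi^2x^2(1-p)/2}$. Suppose
that $\lambda/x^6$ is sufficiently large and that $x\sqrt\lambda$ has
fractional part $3/4$. Then
\[
\Pp_{F_p}\{Z_n>x\}\ge
\bar\Phi(x)\Bigl\{1-\frac{x^4}{12\lambda}
-C\,\frac{x^3+x^2\sqrt{\log\lambda}}\lambda\Bigr\}
+\frac{\phi(x)}{\pi\sqrt\lambda}\Bigl(q-\frac{q^9}3\Bigr).
\]
\end{lemma}

\begin{proof}
Let $M\sim\Bin(n,p)$ count the nonzero observations, and let $I$ be the
interval with center $\sqrt\lambda$ and radius $\sqrt{\log\lambda}$.
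Bernstein's inequality gives $\Pp\{\sqrt M\notin I\}=O(1/\lambda)$. Discard
this event and apply \eqref{eq:lattice} with $m=M$ and unit weights. Outside
the argument of $\omega$, we may replace $M$ by $\lambda$ within the stated
error. Since $\phi(x)\le Cx\bar\Phi(x)$, it suffices to prove that
\begin{equation}
\E\Bigl[2\omega\Bigl(\frac{x\sqrt M-M}2\Bigr);\,\sqrt M\in I\Bigr]
\ge\frac1\pi\Bigl(q-\frac{q^9}3\Bigr)-Cx\sqrt{\frac{\log\lambda}\lambda}.
\label{eq:saw}
\end{equation}

Let $\Gamma$ be normal with mean $\sqrt\lambda$ and variance $(1-p)/4$. By
the Berry--Esseen theorem and a Taylor expansion, the distribution functions
of $\sqrt M$ and $\Gamma$ differ by $O(\lambda^{-1/2})$. The binomial
probabilities are unimodal and $O(\lambda^{-1/2})$, so their alternating
partial sums are also $O(\lambda^{-1/2})$. Hence, for $r=0,1$,
\[
\sup_u\Bigl|\Pp\{\sqrt M\le u,\ M\equiv r\ (\mathrm{mod}\ 2)\}
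-\tfrac12\Pp\{\Gamma\le u\}\Bigr|=O(\lambda^{-1/2}).
\]
The function $u\mapsto\omega((xu-r)/2)\one_I(u)$ has total variation
$O(x\sqrt{\log\lambda})$. Integrate by parts, sum over $r$, and use
$\omega(u/2)+\omega((u-1)/2)=\omega(u)$. The left side of \eqref{eq:saw}
becomes $\E\omega(x\Gamma)+O(x\sqrt{\log\lambda/\lambda})$. Finally, the
Fourier series of $\omega$ gives
\[
\E\omega(x\Gamma)
=-\sum_{j\ge1}\frac{\sin(2\pi jx\sqrt\lambda)}{\pi j}\,q^{j^2}
=\frac1\pi\Bigl(q-\frac{q^9}3+\frac{q^{25}}5-\cdots\Bigr).
\]
The terms alternate and decrease in modulus, which proves \eqref{eq:saw}.
\end{proof}

\end{document}
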